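\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage[small]{titlesec}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Matrix Balancing with Fewer Reads than Bins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matrix balancing removes multiplicative biases from Hi-C contact matrices, but it breaks down on sparse data, and smoothing is justified only when neighboring bins have similar biases. We determine how many reads are needed without any smoothness. The true contact map is an arbitrary symmetric doubly stochastic $n\times n$ matrix, the reciprocal biases have mean at most $K$, and error is measured by the Kolmogorov distance between contact maps. For large $n$, $K\geq2$, and small $\varepsilon$ with $K^2\varepsilon^{-4}\leq\sqrt n$, the number of reads necessary and sufficient for error $\varepsilon$ is of order $K^2n/(\varepsilon^4\log n)$. If in addition no bin has more than $M\geq2$ times the average coverage, then for fixed $K$, $M$ and small fixed $\varepsilon$ this number falls to $n^{1-\Theta(\varepsilon^2/(K\sqrt M))}$. The balanced map can therefore be estimated consistently when almost every bin is empty. The rates are attained by a polynomial-time algorithm that reweights the reads without estimating the biases.
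\end{abstract}

\section{Introduction}
A Hi-C experiment produces a list of reads, each recording a contact between two genomic loci. Some loci are easier to detect than others, so the raw counts give a distorted picture of the chromosome. The usual correction divides the genome into $n$ bins and rescales the count matrix until it is doubly stochastic \citep{Imakaev12,Rao14}. The same operation, known as matrix balancing, is used for contingency tables, transition matrices and flow data \citep{Sinkhorn64,Idel16}.

\citet{Park25} formulated this correction as an estimation problem. In their model the reads are sampled from a density $g(x)f^*(x,y)g(y)$, where $f^*$ is a symmetric doubly stochastic density and $g$ is an unknown bias. They singled out sparsity as a main weakness of matrix balancing and proposed kernel smoothing as the remedy. For positive, twice differentiable densities, they gave the rate $N^{-1/3}$ for estimating $g$ from $N$ reads.

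Several difficulties remain. First, the bias depends on properties of individual restriction fragments, such as length, GC content and mappability \citep{Yaffe11}, and need not vary smoothly. Second, contact maps concentrate near the diagonal, so their entries are not of comparable size. Third, at high resolution there may be fewer reads than bins. When $N<n/2$, the count matrix has an empty row and cannot be balanced. When $N=o(n)$, almost no bin is observed at all. It is not evident that any normalization is then possible.

In this paper, we show that it is, and we find its exact cost in reads up to constants in the error. The contact map may be any symmetric doubly stochastic matrix. We assume that the mean reciprocal bias is at most $K$, and optionally that no bin has more than $M$ times the average coverage. For $K,M\geq2$, large $n$, and $N\leq n^{3/2}$, the minimax error in Kolmogorov distance is of order $\min\{1,\rho\}$, where
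\begin{equation}\label{Eq::Rate}
\rho=\begin{cases}
\left(\dfrac{K^2n}{N\log n}\right)^{1/4},& MN\geq n\log n,\\[3ex]
\left(\dfrac{K\sqrt M}{\log n}\,\log\dfrac{e\,n\log n}{MN}\right)^{1/2},& MN\leq n\log n.
\end{cases}
\end{equation}
In particular, for fixed $K$ and no coverage bound, consistent estimation is possible exactly when $N\gg n/\log n$. For fixed $K$ and $M$, it is possible exactly when $N\geq n^{1-o(1)}$. Methodologically, we replace the balancing equation by an evolution equation that uses one new read at each time step. This equation lifts to a linear, norm-preserving flow on a tree, which lets us control the noise with no positivity or spectral gap assumption. Computationally, the algorithm runs in polynomial time on the list of reads.

\section{Matrix Balancing}
\subsection{Background}
A symmetric nonnegative matrix $Q=(q_{ij})$ is balanced by a positive vector $x$ if $P_{ij}=x_iq_{ij}x_j$ is doubly stochastic. Statistical results for this problem have mostly concerned the estimator that balances the observed matrix. \citet{Landa22} proved concentration when the observed entries are bounded above and away from zero. The closest result to ours is that of \citet{Duan26}, who allow zero counts and bound the error of the balanced matrix against test functions. They assume that the mean entries are of comparable size, and their guarantee is stated for total counts well above $n^{3/2}$. We are not aware of an earlier minimax rate over all doubly stochastic matrices, or of an estimator known to be consistent over them with $N=o(n)$.

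The gain of a factor $\log n$ is familiar from the estimation of entropy and support size \citep{Valiant11,Jiao15,Wu16,Wu19}. From that literature we take the strategy of estimating a polynomial approximation without bias, and of proving lower bounds by matching moments; see also \citet{Raskhodnikova09}. Those functionals are sums of functions of one probability. An entry of $P$ depends on all of $Q$ through a nonlinear system, so univariate approximation does not apply directly. A related global problem, approximating the maximum matching size within a constant factor from sampled edges, was studied by \citet{Kapralov20}.

Our approximation comes from the quadratic vector equation of random matrix theory \citep{Ajanki19}. Its connection with matrix balancing is known \citep{Ajanki19,Cook20,Kruger21}, and \citet{Landa26} use it to equalize the noise variances of a data matrix. The operator representation in the appendix is the Fock space model of a semicircular system \citep{Shlyakhtenko99}. Our stability estimate is motivated by the hyperbolic contraction method of \citet{Froese07}. Using observations in increasing order to obtain computable unbiased estimates appears in \citet{Kong17}, and random products that approximate a unitary flow appear in \citet{Campbell19}. We prove everything that we need from these ideas.

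\subsection{Applications to Hi-C data}
Suppose that the bias in the model of \citet{Park25} is constant on each of $n$ equal intervals, with no relation between its values on different intervals. Then $n$ is the resolution at which the bias varies. Binning at this resolution preserves the product form for every $f^*$, and gives the model of the next section with $P_{ij}$ equal to $n$ times the mass of $f^*$ on cell $(i,j)$. The quantities of interest, such as the contact frequency between two large regions, can live on a much coarser scale. Our results concern these quantities.

\section{Statistical Model}
Let $P$ be a symmetric doubly stochastic $n\times n$ matrix and $g$ a positive vector. We observe $N$ independent reads $(X_k,Y_k)\in[n]^2$ with distribution $Q=(q_{ij})$, where
\begin{equation}\label{Eq::Model}
q_{ij}=\frac1n\,g_iP_{ij}g_j,\qquad \sum_{i,j}q_{ij}=1 .
\end{equation}
The second equation fixes the scale of $g$. Unordered reads are oriented by a fair coin. The matrix $P$ is identifiable. Indeed, if $P$ and $P'$ both satisfy \eqref{Eq::Model}, then $\log(P_{ij}/P'_{ij})$ is a sum of a row term and a column term on their common support. Hence $\sum(P_{ij}-P'_{ij})\log(P_{ij}/P'_{ij})=0$, which forces $P=P'$.

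We call $q_i=\sum_jq_{ij}$ the coverage of bin $i$ and write $q_{\max}=\max_iq_i$. Let $\cQ(K,M)$ be the set of all $Q$ of the form \eqref{Eq::Model} that satisfy two conditions:
\begin{enumerate}[(a)]
\item Mean reciprocal bias: $n^{-1}\sum_i1/g_i\leq K$.
\item Coverage: $q_{\max}\leq M/n$.
\end{enumerate}
Unbiased data satisfy both with $K=M=1$. Condition (b) is empty when $M=n$, and we write $\cQ(K)=\cQ(K,n)$. The matrix $P$ may be sparse, banded, bipartite or disconnected.

Since $P$ has far more entries than there are reads, we measure the error on aggregated contact frequencies:
\[
d(\hP,P)=\frac1n\max_{a,b\in[n]}\Big|\sum_{i\leq a}\sum_{j\leq b}\big(\hP_{ij}-P_{ij}\big)\Big|.
\]
This is the Kolmogorov distance between the two contact maps. The error in the contact frequency between any two genomic intervals is at most $4d(\hP,P)$. The minimax risk is
\[
R(n,N,K,M)=\inf_{\hP}\ \sup_{Q\in\cQ(K,M)}\E\,d(\hP,P).
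\]
We allow $\hP$ to be any real matrix. Replacing it by a $d$-nearest symmetric doubly stochastic matrix is a linear program and at most doubles the error.

It is convenient to write both cases of \eqref{Eq::Rate} as
\begin{equation}\label{Eq::Param}
\rho^2=\frac K\kappa\sqrt{\frac{n\Lambda}{N}},\qquad\text{where}\quad
\Lambda=\min\Big\{\frac{MN}{n},\log n\Big\},\quad
\kappa=\frac{\log n}{\log(e\Lambda^{-1}\log n)} .
\end{equation}

\section{Balancing Algorithms}
\subsection{Sequential Balancing}
The vector $x_i=\sqrt n/g_i$ balances $Q$. We begin with a regularized balancing equation,
\begin{equation}\label{Eq::QVE}
v_i\Big(\eta+\sum_jq_{ij}v_j\Big)=1,\qquad i\in[n],
\end{equation}
in which $\eta$ may be complex. Its solution need not be close to $x$, but the rescaled matrix is close to $P$.

\begin{lemma}\label{Lem::Stab}
Let $Q\in\cQ(K)$ and $\re\eta>0$. If $v$ solves \eqref{Eq::QVE} and $|\arg v_i|\leq|\arg\eta|$ for all $i$, then
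\[
\frac1n\sum_{i,j}|v_iq_{ij}v_j-P_{ij}|\leq20\Big(\frac{|\eta|}{\re\eta}\Big)^2\big(K\sqrt n\,\re\eta\big)^{1/2}.
\]
\end{lemma}

To motivate the algorithm, note that \eqref{Eq::QVE} is the Laplace transform of
\begin{equation}\label{Eq::Flow}
u_i'(s)=-\sum_jq_{ij}\int_0^su_i(s')\,u_j(s-s')\,ds',\qquad u_i(0)=1 .
\end{equation}
Each bin starts with one unit of mass and spends it on its contacts. The entry $v_iq_{ij}v_j$ is the amount that $i$ spends on $j$, discounted by $e^{-\eta s}$. Algorithm~\ref{Alg::SB} discretizes \eqref{Eq::Flow} with step size $h$, replacing $Q$ at step $k$ by the $k$th read. The two factors in each product use disjoint sets of reads, so the nonlinearity commutes with expectation. In place of the exponential discount we use
\[
c_k=\E\,(1-12\Gamma_k/N)_+^3\in[0,1],\qquad \Gamma_k\sim\mathrm{Gamma}(k,1).
\]

\begin{algorithm}
\caption{Sequential Balancing}\label{Alg::SB}
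\begin{algorithmic}[1]
\Require Reads $\{(X_k,Y_k)\}_{k=1}^N$; step size $h$
\Ensure Matrix $\hP(h)$
\State $\hP\gets0$; $U_i(a,a)\gets1$ for all $i$ and $0\leq a\leq N$
\For{$k=1,\dots,N$}
 \For{$a=0,\dots,k-1$}
  \State $w(a,k)\gets h^2\sum_{s=a+1}^{k-1}U_{X_k}(a,s-1)\,U_{Y_k}(s,k-1)$
  \State $U_i(a,k)\gets U_i(a,k-1)-\mathbf 1\{i=X_k\}\,w(a,k)$ for all $i$
 \EndFor
 \State $\hP_{X_kY_k}\gets\hP_{X_kY_k}+c_k\,w(0,k)$
\EndFor
\State \Return $\hP$
\end{algorithmic}
\end{algorithm}

The output gives each read a weight, which may be negative. Only bins that occur in the data need to be stored. Given the numbers $c_k$, the algorithm takes $O(N^3)$ arithmetic operations.

\subsection{Step Size Selection}
A larger step reduces the systematic error and increases the variance. We use one rule for each case of \eqref{Eq::Rate}.

The estimator $\hP^{\mathrm I}$ uses $h=\sqrt{\log n/(200N)}$. To guard against heavily covered bins, we take $\lceil n^{5/6}\rceil$ further reads and let $G$ be the set of bins that do not occur as a first coordinate among them. We obtain $\hP^{\mathrm I}$ from $\hP(h)$ by setting all entries outside $G\times G$ to zero. This rule does not depend on $K$ or $M$.

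The estimator $\hP^{\mathrm{II}}$ uses
\[
J=\lfloor\kappa/10\rfloor,\qquad h=\frac{J}{12N}\sqrt{\frac nM}.
\]
The output of Algorithm~\ref{Alg::SB} is a polynomial in the step size. We define $\hP^{\mathrm{II}}$ as the sum of its terms of degree at most $J$, evaluated at $h$. It is computed by running the algorithm on polynomials truncated at degree $J$. This rule depends on $M$ but not on $K$.

\section{Theoretical Results}
Our main result gives the minimax risk up to absolute constants.

\begin{theorem}\label{Th::Minimax}
There are absolute constants $c,C,n_0>0$ such that, for all $n\geq n_0$, $K,M\geq2$ and $1\leq N\leq n^{3/2}$,
\[
c\min\{1,\rho\}\leq R(n,N,K,M)\leq C\min\{1,\rho\},
\]
where $\rho$ is defined in \eqref{Eq::Rate}.
\end{theorem}

Solving for $N$ gives the required sequencing depth. Let $N_\varepsilon$ be the smallest $N$ for which $R(n,N,K,M)\leq\varepsilon$.

\begin{corollary}\label{Cor::Depth}
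There are absolute constants $c,C,\varepsilon_0,n_0>0$ such that the following hold for $K\geq2$ and $0<\varepsilon\leq\varepsilon_0$.
\begin{enumerate}[(a)]
\item If $M=n\geq n_0$ and $K^2\varepsilon^{-4}\leq\sqrt n$, then
\[
c\,\frac{K^2n}{\varepsilon^4\log n}\leq N_\varepsilon\leq C\,\frac{K^2n}{\varepsilon^4\log n}.
\]
\item If $K$, $\varepsilon$ and $M\geq2$ are fixed, then for all sufficiently large $n$,
\[
n^{1-C\varepsilon^2/(K\sqrt M)}\leq N_\varepsilon\leq n^{1-c\varepsilon^2/(K\sqrt M)}.
\]
\end{enumerate}
\end{corollary}

The upper bounds are attained by sequential balancing.

\begin{theorem}\label{Th::Upper}
There are absolute constants $C,n_0$ such that the following hold for $n\geq n_0$ and $K,M\geq2$.
\begin{enumerate}[(a)]
\item If $n/\log n\leq N\leq n^{3/2}$ and $Q\in\cQ(K)$, then $\E\,d(\hP^{\mathrm I},P)\leq C\big(K^2n/(N\log n)\big)^{1/4}$.
\item If $MN\leq n\log n$, $\rho\leq1$ and $Q\in\cQ(K,M)$, then $\E\,d(\hP^{\mathrm{II}},P)\leq C\rho$.
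\end{enumerate}
The same bounds hold with $d(\hP,P)$ replaced by $n^{-1}|\sum_{i,j}\phi_{ij}(\hP_{ij}-P_{ij})|$, for any fixed matrix $\phi$ with entries in $[-1,1]$.
\end{theorem}

The lower bound holds already for the contact frequency within one interval. Its construction explains the form of $\rho$. A fraction of order $\rho^2$ of the bins can be made so faint that their self-contacts cannot be estimated, even on average. The row sum constraints pass this uncertainty along a chain of about $1/\rho$ ordinary regions, which amplifies it to order $\rho$.

These are worst-case results. The hard instances have zero entries and some small biases, so faster rates may hold over smaller classes. The constants in our proofs are large, and we make no claim about numerical performance at the sizes of current experiments.

\section{Appendix}
\subsection{Lemmas and Proofs}
Throughout, $c$ and $C$ denote positive absolute constants, and $n$ exceeds an absolute constant. As a function of real $N$, the rate $\rho$ is continuous and decreases to zero. For $K,M\geq2$ we have
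\begin{equation}\label{Eq::Facts}
N\leq n^{3/2}\ \Longrightarrow\ \rho\geq n^{-1/7},\qquad\qquad
\rho\leq1\ \Longrightarrow\ \kappa\geq2\ \text{ and }\ N\geq\sqrt n .
\end{equation}
Both statements are immediate when $MN\geq n\log n$. Otherwise $\rho^2=K\sqrt M/\kappa$ and $\kappa\leq\log n$, which gives the first. If also $\rho\leq1$, then $\kappa\geq2\sqrt2$ and $M\leq\log^2n$. Since $\Lambda=e\,n^{-1/\kappa}\log n$, we get $N=n\Lambda/M\geq n^{1-1/\kappa}/\log n\geq\sqrt n$.

\subsubsection{Proof of Lemma \ref{Lem::Stab}}
\begin{proof}
Put $x_i=\sqrt n/g_i$ and $y_i=v_i/x_i$. Then $v_iq_{ij}v_j=P_{ij}y_iy_j$, and \eqref{Eq::QVE} becomes $1/y_i=\eta x_i+\sum_jP_{ij}y_j$. With $\ii=\sqrt{-1}$, write
\[
\eta=\eta_1(1+\ii\tau),\qquad y_i=a_i(1+\ii\tau_i),\qquad 1/y_i=b_i(1-\ii\tau_i).
\]
Here $\eta_1,a_i,b_i>0$, $|\tau_i|\leq|\tau|$, and $a_ib_i(1+\tau_i^2)=1$. Let $\sigma=\sqrt{1+\tau^2}=|\eta|/\re\eta$. Taking real and imaginary parts gives
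\begin{equation}\label{Eq::ReIm}
b_i=\eta_1x_i+\sum_jP_{ij}a_j,\qquad -b_i\tau_i=\eta_1x_i\tau+\sum_jP_{ij}a_j\tau_j .
\end{equation}
Define
\[
r_{ij}=\frac{a_j}{b_i},\qquad \cE_{ij}=a_j(\tau_i+\tau_j)^2+\frac{(r_{ij}-1)^2}{a_j}.
\]
By \eqref{Eq::ReIm}, $\sum_jP_{ij}r_{ij}\leq1$. Expanding the squares and using \eqref{Eq::ReIm} again,
\begin{align*}
\eta_1x_i(\tau_i+\tau)^2+\sum_jP_{ij}a_j(\tau_i+\tau_j)^2&=\eta_1x_i\tau^2+\sum_jP_{ij}a_j\tau_j^2-b_i\tau_i^2,\\
\sum_jP_{ij}\frac{(r_{ij}-1)^2}{a_j}&\leq\sum_j\frac{P_{ij}}{a_j}-\frac1{b_i}.
\end{align*}
We add these relations and sum over $i$. The columns of $P$ sum to one, and
\[
(a_i-b_i)\tau_i^2+\frac1{a_i}-\frac1{b_i}=b_i-a_i,\qquad \sum_i(b_i-a_i)=\eta_1\sum_ix_i .
\]
Therefore
\begin{equation}\label{Eq::Energy}
\sum_{i,j}P_{ij}\cE_{ij}\leq\sigma^2\eta_1\sum_ix_i\leq\sigma^2\eta_1Kn^{3/2}.
\end{equation}

Now fix a pair with $a_j\leq a_i$, and let $r=r_{ij}=a_ia_j(1+\tau_i^2)$, so that $a_j\leq\sqrt r$. We have
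\[
y_iy_j-1=(r-1)+\ii\, r\,\frac{\tau_i+\tau_j}{1-\ii\tau_i}.
\]
The first term has modulus at most $(a_j\cE_{ij})^{1/2}\leq r^{1/4}\cE_{ij}^{1/2}$. The squared modulus of the second is $ra_ia_j(\tau_i+\tau_j)^2\leq r^{3/2}\cE_{ji}$, a bound that we use when $r\leq2$. When $r>2$, its modulus is at most $2|\tau|r\leq4|\tau|(r-1)$. In both cases,
\[
|y_iy_j-1|\leq5\sigma(1+r_{ij})^{1/2}(\cE_{ij}+\cE_{ji})^{1/2}.
\]
By the symmetry of $P$, the Cauchy--Schwarz inequality and \eqref{Eq::Energy},
\[
\sum_{i,j}P_{ij}|y_iy_j-1|\leq10\sigma(2n)^{1/2}\big(2\sigma^2\eta_1Kn^{3/2}\big)^{1/2}=20\,n\,\sigma^2\big(K\sqrt n\,\eta_1\big)^{1/2}.\qedhere
\]
\end{proof}

\subsubsection{An Operator Representation of Algorithm \ref{Alg::SB}}
Consider the complex Hilbert space of square-summable functions on nonempty finite words over $[n]$, with basis vectors $\delta_w$. The pairing $\langle\alpha,\psi\rangle=\sum_w\alpha(w)\psi(w)$ is taken without conjugation. In formulas such as $wij$ or $ijw$, the word $w$ may be empty.

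Let $\sB_{ij}\delta_{wij}=\delta_{wi}$, and let $\sB_{ij}$ vanish on words that do not end in $ij$. Define
\[
\sC=\sum_{i,j}\sqrt{q_{ij}}\,\sB_{ij}^*,\qquad \sA=\sC-\sC^*,\qquad \Omega=\sum_i\delta_i .
\]
Thus $\sC$ appends a letter and $\sC^*$ deletes one. All these operators preserve the first letter. Since $\sC^*\sC\delta_{wi}=q_i\delta_{wi}$, the operator $\sA$ is real and skew-adjoint with $\|\sA\|\leq2\sqrt{q_{\max}}\leq2$. A word ends in at most one pair, so
\begin{equation}\label{Eq::Bessel}
\sum_{i,j}\|\sB_{ij}\psi\|^2\leq\|\psi\|^2 .
\end{equation}
Regard the $k$th read as the two-letter word $Z_k=X_kY_k$. For a complex step size $z$, put
\[
\sW_k=I+z\sC-z\,q_{Z_k}^{-1/2}\sB_{Z_k},\qquad \psi_k=\sW_k\cdots\sW_1\Omega,\qquad \beta=\|I+z\sA\|\geq1 .
\]
The operators $\sW_k$ are independent, with mean $I+z\sA$. They depend on the unknown $Q$ and are used only in the analysis.

\begin{lemma}\label{Lem::Rep}
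Run Algorithm~\ref{Alg::SB} with step size $z\in\mathbb C$. Then $w(0,k)=z\,q_{Z_k}^{-1/2}\psi_{k-1}(Z_k)$, and
\begin{align}
\E\hP_{ij}(z)&=\sqrt{q_{ij}}\,\sum_{k=1}^Nc_kz\big[(I+z\sA)^{k-1}\Omega\big](ij),\label{Eq::Mean}\\
\E\|\psi_k\|^2&\leq n\,\beta^{2N}e^{N|z|^2}\qquad(0\leq k\leq N).\label{Eq::Growth}
\end{align}
\end{lemma}

\begin{proof}
Let $\widetilde U_i(a,k)=(\sW_k\cdots\sW_{a+1}\delta_i)(i)$ and $V_{ij}(a,k)=(\sW_k\cdots\sW_{a+1}\delta_i)(ij)$. Expand these as sums over paths on words, in which each step stays put, appends a letter or deletes a letter. A path from $i$ to $ij$ is at $i$ for the last time after some step $s-1$. At step $s$ it moves to $ij$, with weight $z\sqrt{q_{ij}}$, and afterwards it stays among the words beginning with $ij$. Removing the initial letter $i$ is a weight-preserving bijection from these final segments to the paths from $j$ to $j$. Hence
\[
V_{ij}(a,k)=z\sqrt{q_{ij}}\sum_{s=a+1}^k\widetilde U_i(a,s-1)\,\widetilde U_j(s,k).
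\]
Also $\widetilde U_i(a,a)=1$ and
\[
\widetilde U_i(a,k)=\widetilde U_i(a,k-1)-\mathbf 1\{i=X_k\}\,z\,q_{Z_k}^{-1/2}V_{Z_k}(a,k-1).
\]
These are the recursions of the algorithm. So $\widetilde U=U$ and $w(a,k)=z\,q_{Z_k}^{-1/2}V_{Z_k}(a,k-1)$. Since the first letter is preserved, $V_{ij}(0,k-1)=\psi_{k-1}(ij)$. This proves the first claim, and \eqref{Eq::Mean} follows by independence.

For fixed $\psi$, the vector $\sW_k\psi$ has mean $(I+z\sA)\psi$ and variance at most $|z|^2\sum_{i,j}\|\sB_{ij}\psi\|^2$. By \eqref{Eq::Bessel}, $\E\|\sW_k\psi\|^2\leq(\beta^2+|z|^2)\|\psi\|^2$. Iterating from $\|\Omega\|^2=n$ gives \eqref{Eq::Growth}.
\end{proof}

\subsubsection{The Mean of the Estimator}
Because $\sum q_{ij}=1$, every vector $\psi$ satisfies
\begin{equation}\label{Eq::L1}
\sum_{i,j}\sqrt{q_{ij}}\,|\psi(ij)|\leq\|\psi\| .
\end{equation}

\begin{lemma}\label{Lem::Mean}
If $Q\in\cQ(K)$, $h>0$ and $h^2q_{\max}\leq1/4$, then
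\[
\frac1n\sum_{i,j}\big|\E\hP_{ij}(h)-P_{ij}\big|\leq C\Big(\frac{K\sqrt n}{Nh}\Big)^{1/2}+2^{-N}.
\]
\end{lemma}

\begin{proof}
We first show that the resolvent of $\sA$ solves \eqref{Eq::QVE}. For $\re\eta>0$, let $\xi^i=(\eta-\sA)^{-1}\delta_i$ and $v_i=v_i(\eta)=\xi^i(i)$. Fix $i,j$. Define $\xi'(w)=\xi^i(iw)$ on words $w$ beginning with $j$, and $\xi'=0$ elsewhere. The equation $(\eta-\sA)\xi^i=\delta_i$, read on the words beginning with $ij$, says that $(\eta-\sA)\xi'=\sqrt{q_{ij}}\,v_i\delta_j$. Thus
\begin{equation}\label{Eq::Res}
\big[(\eta-\sA)^{-1}\Omega\big](ij)=\xi^i(ij)=\sqrt{q_{ij}}\,v_iv_j .
\end{equation}
The same equation at the word $i$ is $\eta v_i+\sum_j\sqrt{q_{ij}}\,\xi^i(ij)=1$, which is \eqref{Eq::QVE}.

By transposition, $v_i$ is unchanged when $\sA$ is replaced by $-\sA$. Averaging the two expressions gives $v_i=\langle\delta_i,\eta(\eta^2-\sA^2)^{-1}\delta_i\rangle$. As $-\sA^2$ is positive semidefinite, the spectral theorem expresses $v_i$ as an average of numbers $(\eta+s/\eta)^{-1}$ with $s\geq0$. Each has positive real part and argument at most $|\arg\eta|$ in modulus. So $|\arg v_i|\leq|\arg\eta|$, and Lemma~\ref{Lem::Stab} applies.

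Next let $\chi(u)=(1-u)_+^3$ and $T=Nh/12$. Laplace inversion gives
\[
\chi(u)=\int_{\re\zeta=1}e^{-\zeta u}\,\lambda(d\zeta),\qquad \lambda(d\zeta)=\frac{6}{2\pi\ii}\,e^\zeta\zeta^{-4}\,d\zeta .
\]
The complex measure $\lambda$ has total mass $\chi(0)=1$, and $\int|\zeta|^2\,|\lambda|(d\zeta)<\infty$. Summing the Gamma densities, and then using Fubini's theorem and the unitarity of $e^{s\sA}$, we get
\begin{align*}
\sum_{k=1}^\infty c_kh(I+h\sA)^{k-1}&=h\int_0^\infty\chi(12s/N)\,e^{-s}e^{s(I+h\sA)}\,ds\\
&=\int_0^\infty\chi(s/T)\,e^{s\sA}\,ds=\int(\zeta/T-\sA)^{-1}\lambda(d\zeta).
\end{align*}
If the sum in \eqref{Eq::Mean} is extended to infinity, then by \eqref{Eq::Res} the right-hand side becomes $\int v_i(\zeta/T)\,q_{ij}\,v_j(\zeta/T)\,\lambda(d\zeta)$. By Lemma~\ref{Lem::Stab}, the entrywise $\ell_1$ distance from this matrix to $P$, divided by $n$, is at most
\[
20\,(K\sqrt n/T)^{1/2}\int|\zeta|^2\,|\lambda|(d\zeta).
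\]

It remains to bound the added terms. For $k>N$, we have $c_k\leq\mathbb P(\Gamma_k\leq N/12)\leq(N/12)^k/k!\leq(e/12)^k$. Moreover $\|I+h\sA\|\leq2$, and $h\leq\sqrt n$ because $q_{\max}\geq1/n$. By \eqref{Eq::L1}, these terms contribute at most $\sum_{k>N}(e/6)^k\leq2^{-N}$.
\end{proof}

\subsubsection{The Variance of the Estimator}
Fix $G\subset[n]$, and let $q_G=\max_{i\in G}q_i$. Let $\phi$ be a matrix with entries in $[-1,1]$ that vanishes outside $G\times G$, and put $\Phi=\sum_{i,j}\phi_{ij}\sqrt{q_{ij}}\,\delta_{ij}$. Write $\Pi_i$ for the projection onto words ending in $i$. The next lemma limits the influence of a single bin.

\begin{lemma}\label{Lem::Transport}
For every polynomial $f$ and every $i$, $\ \|\Pi_if(\sA)\Phi\|\leq2\sqrt{q_G}\,\|f(\sA)\|$.
\end{lemma}

\begin{proof}
Define operators acting at the beginning of a word by
\[
\sL_+\delta_{jw}=\sum_i\phi_{ij}\sqrt{q_{ij}}\,\delta_{ijw},\qquad
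\sL_-\delta_{jiw}=\phi_{ij}\sqrt{q_{ij}}\,\delta_{iw},\qquad \sL_-\delta_j=0,
\]
and let $\sL=\sL_+-\sL_-$. The operators $\sL_+^*\sL_+$ and $\sL_-\sL_-^*$ are diagonal with entries at most $q_G$, so $\|\sL\|\leq2\sqrt{q_G}$. We also have $\sL\Omega=\Phi$, and $\sL$ commutes with each $\Pi_i$.

The operator $\sL$ commutes with $\sA$. Indeed, $[\sL_+,\sC]=[\sL_-,\sC^*]=0$, while $[\sL_+,\sC^*]$ and $[\sL_-,\sC]$ vanish on words of length at least two. On a one-letter word, the symmetry of $Q$ gives
\[
[\sL,\sA]\delta_j=\sC^*\sL_+\delta_j-\sL_-\sC\delta_j=\sum_i\phi_{ij}q_{ij}\delta_i-\sum_i\phi_{ij}q_{ij}\delta_i=0 .
\]
Consequently,
\[
\|\Pi_if(\sA)\Phi\|=\|\sL\,\Pi_if(\sA)\Omega\|\leq2\sqrt{q_G}\,\|\Pi_if(\sA)\Omega\| .
\]

Let $\sR$ be the operator that reverses words. The commutator calculation holds for any matrix $\phi$, and for $\phi\equiv1$ it shows that $\sR\sA\sR$ commutes with $\sA$. Since $\sR\sA\sR\,\Omega=\sA\Omega$, induction gives $\sA^k\Omega=(\sR\sA\sR)^k\Omega=\sR\sA^k\Omega$. So $f(\sA)\Omega$ is invariant under reversal. Its part on words ending in $i$ therefore has the same norm as its part on words beginning with $i$. The latter part is $f(\sA)\delta_i$, whose norm is at most $\|f(\sA)\|$.
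\end{proof}

\begin{lemma}\label{Lem::Var}
Let $z\in\mathbb C$, $t=\sqrt N|z|$, and $F=\sum_{i,j}\phi_{ij}\hP_{ij}(z)$. Then
\[
\frac1n\big(\E|F-\E F|^2\big)^{1/2}\leq\frac{t\,(1+2t\sqrt{Nq_G})}{\sqrt n}\,\exp\Big(\frac{t^2}2+4t\sqrt{Nq_{\max}}\Big).
\]
If $z$ is real, the exponential may be replaced by $e^{9t^2/2}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{Lem::Rep}, $F=\sum_kF_k$ with $F_k=c_kz\,\phi_{Z_k}q_{Z_k}^{-1/2}\psi_{k-1}(Z_k)$. For $k>l$,
\[
\E[F_k\mid Z_1,\dots,Z_l]=c_kz\,\langle\Phi,(I+z\sA)^{k-1-l}\psi_l\rangle .
\]
Since $\sA^\top=-\sA$, it follows that
\[
\E[F\mid Z_1,\dots,Z_l]=\sum_{k\leq l}F_k+\langle\alpha_l,\psi_l\rangle,\qquad
\alpha_l=z\sum_{k=l+1}^Nc_k(I-z\sA)^{k-1-l}\Phi .
\]
The vector $\alpha_l$ is deterministic. As $\|I-z\sA\|=\beta$, Lemma~\ref{Lem::Transport} gives
\[
\max_i\|\Pi_i\alpha_l\|\leq2\sqrt{q_G}\,N|z|\beta^N=2t\sqrt{Nq_G}\,\beta^N .
\]
The only part of $\E[F\mid Z_1,\dots,Z_l]$ that depends on $Z_l$ is
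\[
z\,q_{Z_l}^{-1/2}\big(c_l\phi_{Z_l}\psi_{l-1}(Z_l)-\langle\alpha_l,\sB_{Z_l}\psi_{l-1}\rangle\big).
\]
We have $|\psi(ij)|\leq\|\sB_{ij}\psi\|$, and $\sB_{ij}\psi$ is supported on words ending in $i$. Hence the $l$th increment of this martingale has conditional variance at most
\[
|z|^2\sum_{i,j}\big(1+\|\Pi_i\alpha_l\|\big)^2\|\sB_{ij}\psi_{l-1}\|^2
\leq|z|^2\big(1+2t\sqrt{Nq_G}\big)^2\beta^{2N}\|\psi_{l-1}\|^2,
\]
where we used \eqref{Eq::Bessel}. Summing over $l$ and applying \eqref{Eq::Growth},
\[
\E|F-\E F|^2\leq n\,t^2\big(1+2t\sqrt{Nq_G}\big)^2\beta^{4N}e^{t^2}.
\]
In general $\beta\leq1+2|z|\sqrt{q_{\max}}$, so $\beta^{2N}\leq\exp(4t\sqrt{Nq_{\max}})$. For real $z$, skew-adjointness gives $\beta^2=1+z^2\|\sA\|^2\leq1+4z^2$, so $\beta^{2N}\leq e^{4t^2}$.
\end{proof}

\subsubsection{Proof of Theorem \ref{Th::Upper}}
\begin{proof}
We start with a standard dyadic maximal inequality. Suppose that a real random matrix $D$ satisfies $\E(n^{-1}\sum\phi_{ij}D_{ij})^2\leq\sigma^2$ for every fixed $\phi$ with entries in $[-1,1]$. Then
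\begin{equation}\label{Eq::Chain}
\E\,d(D,0)\leq(1+\log_2n)^2\sigma .
\end{equation}
To see this, fix integers $0\leq a,b\leq\log_2n$ and partition $[n]^2$ into dyadic rectangles of size $2^a\times2^b$, cut off at the boundary. Let $\phi$ be an independent random sign on each rectangle. Averaging over the signs shows that the squared rectangle sums of $D/n$ have expected total at most $\sigma^2$. So the largest absolute rectangle sum has mean at most $\sigma$. Each rectangle in the definition of $d$ is a disjoint union of at most one dyadic rectangle of each size, and \eqref{Eq::Chain} follows.

Note also that $d(D,0)\leq n^{-1}\sum|D_{ij}|$. Below we bound the systematic error in $\ell_1$ and the variance for each fixed $\phi$, so the last assertion of the theorem is proved at the same time.

(a) Let $m=\lceil n^{5/6}\rceil$. The set $G$ is independent of $\hP(h)$ and omits at most $m$ bins. Since $P$ is doubly stochastic, its mass outside $G\times G$ is at most $2m$. By Lemma~\ref{Lem::Mean},
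\[
\frac1n\sum_{i,j}\big|\E[\hP^{\mathrm I}_{ij}\mid G]-P_{ij}\big|\leq C\Big(\frac{K^2n}{N\log n}\Big)^{1/4}+2^{-N}+\frac{2m}n .
\]
A bin with $q_i>2\log n/m$ belongs to $G$ with probability at most $n^{-2}$. Hence $\E q_G\leq3\log n/m$ and $N\E q_G\leq3n^{2/3}\log n$. We apply the real case of Lemma~\ref{Lem::Var} with $t^2=\log n/200$, conditionally on $G$, and then \eqref{Eq::Chain}. This gives
\[
\E\,d\big(\hP^{\mathrm I},\E[\hP^{\mathrm I}\mid G]\big)\leq C(\log n)^4\,n^{-1/2+1/3+9/400}\leq Cn^{-1/7}.
\]
As $N\leq n^{3/2}$, the terms $n^{-1/7}$, $2m/n$ and $2^{-N}$ are all bounded by a constant multiple of $(K^2n/(N\log n))^{1/4}$.

(b) Here $\Lambda=MN/n$ and $\rho^2=K\sqrt M/\kappa\geq1/\kappa\geq1/\log n$. If $J=0$, then $\hP^{\mathrm{II}}=0$ has error at most $1\leq\sqrt{10}\,\rho$. Assume $J\geq1$, so that $J\geq\kappa/20$. By \eqref{Eq::Facts}, $N\geq\sqrt n\geq J$, and so $h^2q_{\max}\leq(J/(12N))^2\leq1/4$. Lemma~\ref{Lem::Mean} gives
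\[
\frac1n\sum_{i,j}\big|\E\hP_{ij}(h)-P_{ij}\big|\leq C\big(K\sqrt M/J\big)^{1/2}+2^{-N}\leq C\rho .
\]

Next we bound the effect of truncation on the mean. On the circle $|z|=2h$ we have $N|z|\sqrt{M/n}=J/6$, so $\beta^N\leq e^{J/3}$. By \eqref{Eq::Mean} and \eqref{Eq::L1},
\[
\frac1n\sum_{i,j}\big|\E\hP_{ij}(z)\big|\leq\frac{N|z|}{\sqrt n}\,\beta^N\leq\frac J6\,e^{J/3}\leq e^{J/2}.
\]
By Cauchy's estimate, the terms of degree greater than $J$, evaluated at $h$, contribute at most $e^{J/2}2^{-J}\leq CJ^{-1/2}\leq C\rho$ in the same norm.

For the variance we use the circle $|z|=h/\theta$, where $\theta=(1+J/\Lambda)^{1/2}$. On it,
\[
t=\sqrt N|z|=\frac{J}{12\sqrt{\Lambda+J}},\qquad t^2\leq\frac J{144},\qquad t\sqrt{Nq_{\max}}\leq t\sqrt\Lambda\leq\frac J{12}.
\]
The bound of Lemma~\ref{Lem::Var} with $G=[n]$ is then at most $n^{-1/2}e^J$. By Cauchy's formula and Minkowski's inequality, the standard deviation of $n^{-1}\sum\phi_{ij}\hP^{\mathrm{II}}_{ij}$ is at most
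\[
(J+1)\,\theta^J\,n^{-1/2}e^J\leq n^{-1/2}\theta^Je^{2J}.
\]
We have $\theta^2\leq e\Lambda^{-1}\log n=n^{1/\kappa}$ and $J\leq\kappa/10\leq(\log n)/10$. So the standard deviation is at most $n^{-1/2+1/20+1/5}=n^{-1/4}$. By \eqref{Eq::Chain}, the random error contributes at most $C(\log n)^2n^{-1/4}\leq C\rho$.
\end{proof}

\subsubsection{Two Priors with Matching Moments}
\begin{lemma}\label{Lem::Priors}
Let $\Lambda$ and $\kappa$ be as in \eqref{Eq::Param}, and let $p=\lceil20\kappa\rceil$. There are probability measures $\nu_0,\nu_1$ on $[0,\Lambda/2]$ such that:
\begin{enumerate}[(i)]
\item $\nu_0(\{0\})\geq1/3$, and $\nu_1$ is supported on $[\Lambda/(18p^2),\Lambda/2]$;
\item both have mean at most $3\Lambda/(4p^2)$;
\item the mixtures $\int\mathrm{Poisson}(s)\,\nu_0(ds)$ and $\int\mathrm{Poisson}(s)\,\nu_1(ds)$ are within $n^{-10}$ in total variation.
\end{enumerate}
\end{lemma}

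\begin{proof}
Let
\[
F(\theta)=\frac{\sin^2(p\theta/2)}{\sin^2(\theta/2)}=\sum_{|j|<p}(p-|j|)e^{\ii j\theta},\qquad s(\theta)=\frac\Lambda2\sin^2(\theta/2).
\]
Over a period, $F$ has mean $p$, and $F^2$ has mean $\overline F=(2p^3+p)/3\in[2p^3/3,p^3]$. For $a\in\{0,1\}$, let $\nu_a$ put mass $F(\theta)^2/(3p\overline F)$ at $s(\theta)$ for each of the nodes $\theta=\pi(2j+a)/(3p)$, $0\leq j<3p$.

Averaging over $3p$ equally spaced nodes integrates trigonometric polynomials of degree less than $3p$ exactly. The function $F^2s^l$ has degree at most $3p-2$ for $l\leq p$. So $\nu_0$ and $\nu_1$ are probability measures with the same first $p$ moments. Property (i) follows from $F(0)=p^2$ and $\sin(\pi/(6p))\geq1/(3p)$. Property (ii) follows from $F^2s\leq(\Lambda/2)F$.

For (iii), expand each Poisson probability $e^{-s}s^l/l!$ in powers of $s$. Terms of degree at most $p$ have equal integrals under the two priors. The total variation distance is therefore at most
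\[
\sum_{l+l'>p}\frac{(\Lambda/2)^{l+l'}}{l!\,l'!}=\sum_{j>p}\frac{\Lambda^j}{j!}\leq\sum_{j>p}\Big(\frac{e\Lambda}p\Big)^j .
\]
Let $H=\log(e\Lambda^{-1}\log n)\geq1$. Then $\kappa/\Lambda=e^{H-1}/H\geq e^{H/2-1}$, so $e\Lambda/p\leq\frac12e^{-H/2}$. The sum is at most $e^{-Hp/2}\leq e^{-10H\kappa}=n^{-10}$.
\end{proof}

\subsubsection{Proof of Theorem \ref{Th::Minimax}}
\begin{proof}
We begin with the upper bound. The zero matrix has error $1$, so assume $\rho\leq1$. If $MN\leq n\log n$, apply Theorem~\ref{Th::Upper}(b). Otherwise $N\geq4n/\log n$. We then apply Theorem~\ref{Th::Upper}(a) to $\lfloor N/2\rfloor$ reads and take the further reads from the other half.

For the lower bound, if $\rho>1$ we increase $N$ to the real number at which $\rho=1$. By \eqref{Eq::Facts}, we may thus assume that $n^{-1/7}\leq\rho\leq1$, $\kappa\geq2$ and $N\geq\sqrt n$, and consider estimators that use at most $N$ reads. With $p$ as in Lemma~\ref{Lem::Priors}, put
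\[
\mu=\frac{2N}n,\qquad \omega=\Big(\frac{\Lambda}{2\mu p^2}\Big)^{1/2}=\frac{\kappa\rho^2}{2pK},\qquad \gamma=\frac\omega{40}.
\]
Then $\rho^2/(42K)\leq\omega\leq1/80$. Let $r=\lfloor10^{-4}n\rho^2\rfloor$, which tends to infinity with $n$ uniformly in the other parameters. Let $L$ be the largest multiple of $4$ not exceeding $\sqrt{n/(320r)}$, and let $m=\lfloor n/(4L)\rfloor$. Then $L\geq4$, $m\geq n/(8L)$, and
\begin{equation}\label{Eq::Sizes}
\frac{Lr}m\leq\frac1{40},\qquad \frac{Lr}n\geq c\rho,\qquad \frac r{n\gamma}\leq\frac K4 .
\end{equation}

\emph{The matrices.} Choose disjoint sets of bins $V_0,\dots,V_L$ with $|V_0|=r$, $|V_1|=m$, and $|V_l|=2m$ for $l\geq2$. Place them so that the union $\mathcal I$ of the sets $V_l$ with $l\equiv2,3\pmod4$ is an initial interval of $[n]$. Define a symmetric matrix $S$ as follows.
\begin{enumerate}
\item On $V_l\times V_{l+1}$ for $1\leq l<L$, and on $V_L\times V_L$, the entries are constant and sum to $m$.
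\item On $V_0\times V_1$, every entry is $\gamma/m$.
\item For $i\in V_0$, $S_{ii}=s_i/\mu$. Under hypothesis $a\in\{0,1\}$, the $s_i$ are independent with law $\nu_a$.
\item For $i$ outside all the sets $V_l$, $S_{ii}=1$.
\end{enumerate}
Entries not determined by these rules and symmetry are zero. Let $|S|$ be the sum of all entries, and let $Q=S/|S|$.

\emph{The balanced matrix.} For $\delta\in[0,r/m]$, define positive numbers $y_1,\dots,y_L$ by
\[
y_L^2=1+\delta,\qquad y_ly_{l+1}=1+(-1)^l\delta\quad(1\leq l<L).
\]
They depend continuously on $\delta$, and $|\log y_l|\leq2L\delta\leq1/20$. Set $x_i=y_l$ on $V_l$ for $l\geq1$, and $x_i=1$ outside all the sets. For $i\in V_0$, let $x_i$ be the positive solution of
\[
S_{ii}x_i^2+\gamma y_1x_i=1,
\]
and put $\pi_i=\gamma y_1x_i\in(0,1]$. In the matrix $(x_iS_{ij}x_j)$, each row outside $V_1$ sums to one. Each row in $V_1$ sums to $1-\delta+m^{-1}\sum_{i\in V_0}\pi_i$. This is at least one at $\delta=0$ and at most one at $\delta=r/m$. By continuity, some $\delta$ satisfies $m\delta=\sum_{i\in V_0}\pi_i$, and for this $\delta$ the balanced matrix of $Q$ is $P_{ij}=x_iS_{ij}x_j$.

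The interval $\mathcal I$ consists of $L/4$ pairs $V_l,V_{l+1}$ with $l$ even. Its contact frequency is therefore
\begin{equation}\label{Eq::Target}
\Theta(P):=\frac1n\sum_{i,j\in\mathcal I}P_{ij}=\frac{Lm(1+\delta)}{2n}=\frac{Lm}{2n}+\frac L{2n}\sum_{i\in V_0}\pi_i .
\end{equation}

\emph{Separation.} If $s_i=0$, then $\pi_i=1$. Under hypothesis $0$, Lemma~\ref{Lem::Priors}(i) and Chebyshev's inequality give $\sum\pi_i\geq r/4$ with probability $1-O(1/r)$. Under hypothesis $1$, every $i\in V_0$ has $S_{ii}\geq\omega^2/9$. Hence $x_i\leq3/\omega$ and $\pi_i\leq3e^{1/20}/40\leq1/12$. By \eqref{Eq::Target}, outside an event of probability $O(1/r)$, the values of $\Theta(P)$ under the two hypotheses lie in fixed half-lines separated by
\[
\Delta=\frac{Lr}{12n}\geq c\rho .
\]

\emph{Membership in the class.} By Lemma~\ref{Lem::Priors}(ii), $\E S_{ii}\leq3\omega^2/2$ for $i\in V_0$. So $\sum_{i\in V_0}S_{ii}\leq r/2$ with probability at least $1-3\omega^2\geq0.999$. On this event,
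\[
|S|=n-r+2r\gamma+\sum_{i\in V_0}S_{ii}\in[n-r,\,n].
\]
Equation \eqref{Eq::Model} then holds with $1/g_i=x_i\sqrt{|S|/n}\leq x_i$. We have $x_i\leq e^{1/20}/\gamma$ on $V_0$ and $x_i\leq e^{1/20}$ elsewhere. By \eqref{Eq::Sizes} and $K\geq2$,
\[
\frac1n\sum_i\frac1{g_i}\leq e^{1/20}\Big(1+\frac K4\Big)\leq K .
\]
The row sums of $S$ are at most $\gamma+\Lambda/(2\mu)\leq\gamma+M/4$ on $V_0$. They equal $1+r\gamma/m$ on $V_1$ and $1$ elsewhere. All are at most $3M/4$, and $|S|\geq3n/4$, so $q_{\max}\leq M/n$. Thus $Q\in\cQ(K,M)$ on this event.

\emph{Indistinguishability.} Suppose that we observe independent counts with laws $\mathrm{Poisson}(\mu S_{ij})$, one for each ordered pair $(i,j)$. After averaging over the $s_i$, the counts remain independent, and only the $r$ diagonal counts in $V_0$ have different laws under the two hypotheses. By Lemma~\ref{Lem::Priors}(iii), the two joint laws are within $n^{-9}$ in total variation.

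Given $S$, the total count is Poisson with mean $\mu|S|\geq3N/2$, so it is at least $N$ with probability $1-O(1/N)$. Given $S$ and the total, the counted pairs in random order are independent reads from $Q$. Any estimator that uses at most $N$ reads can therefore be run on these data, except with probability $O(1/N)$.

If such an estimator had risk at most $\Delta/20$ over $\cQ(K,M)$, then by Markov's inequality $|\Theta(\hP)-\Theta(P)|<\Delta/2$ would hold with probability at least $0.9$ for each $Q$ in the class. Thresholding $\Theta(\hP)$ would give a test with error probability at most $0.101+O(1/r+1/N)$ under each hypothesis. For large $n$ this contradicts the total variation bound. Hence the minimax risk is at least $\Delta/20\geq c\rho$.
\end{proof}

\subsubsection{Proof of Corollary \ref{Cor::Depth}}
\begin{proof}
The minimax risk is nonincreasing in $N$. For (a), take $N=\lceil aK^2n/(\varepsilon^4\log n)\rceil$ with a constant $a>0$. For large $n$ we have $\log n\leq N\leq n^{3/2}$, so the first case of \eqref{Eq::Rate} applies and $\rho=(1+o(1))a^{-1/4}\varepsilon$. By Theorem~\ref{Th::Minimax}, the risk is at most $\varepsilon$ if $a$ is large enough, and exceeds $\varepsilon$ if $a$ and $\varepsilon_0$ are small enough.

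For (b), take $N=\lceil n^{1-a\varepsilon^2/(K\sqrt M)}\rceil$ with $a\varepsilon_0^2<1$. For large $n$ the second case of \eqref{Eq::Rate} applies, and $\rho\to\sqrt a\,\varepsilon$. The risk is eventually at most $\varepsilon$ if $a$ is small enough, and eventually exceeds $\varepsilon$ if $a$ is large enough.
\end{proof}

\end{document}
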